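# WHY THE $2n$-STEP BOUND FOR BROYDEN'S GOOD METHOD CAN FAIL ON NEARLY LINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Broyden's method with unit steps solves $n$ linear equations in at most $2n$ steps, and O'Leary traced this to a Jordan block that grows in the error matrix. We show that, for the "good" method, the same block can make termination exponentially fragile. Let $n\ge2$, let the Jacobian be everywhere within $\varepsilon\le 1/100$ of the identity, and let the initial matrix be within $\sigma$ of the identity, where $\sigma$ exceeds an absolute constant. For every such $\varepsilon\ge 100^{-(n-1)}$, the worst-case number of steps before one of them halves the residual is $\Theta(n\sigma^2)$. The classical Frobenius norm bound is therefore attained up to a constant factor. The examples are smooth, have only one nonlinear equation, and start from a matrix of condition number at most 2. We also show that a halving step ceases to be guaranteed within $2n$ steps at a value of $\varepsilon$ between $(100\sigma)^{-2(n-1)}$ and $(C/\sigma)^{n-1}$, where $C$ is an absolute constant.

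**Key words.** Broyden's method, quasi-Newton methods, finite termination, lower bounds.

**AMS subject classifications.** 65H10, 65F10

## 1. Introduction

Broyden's "good" method [1], introduced in 1965, seeks a zero of $g:\mathcal R^n\to\mathcal R^n$ by the iteration

$$B_ks_k=-g_k,\qquad x_{k+1}=x_k+s_k,\qquad B_{k+1}=B_k+\frac{g_{k+1}s_k^T}{s_k^Ts_k},\tag{1.1}$$

where $g_k=g(x_k)$ and $B_k$ approximates the Jacobian. There are two quite different explanations of its success.

The first goes back to Broyden [2] and to Broyden, Dennis, and Moré [3]. An unproductive step uses up part of the squared Frobenius norm of the error in $B_k$, so there cannot be many such steps. This argument tolerates nonlinearity, and it also underlies the explicit local rates of Lin, Ye, and Zhang [7].

The second is algebraic. In 1979 Gay [4] proved that a nonsingular linear system $g(x)=Ax-b$ is solved in at most $2n$ steps, however poor $B_0$ may be. He deduced local $2n$-step quadratic convergence, and Mannel [8] lowered the count for partly linear systems with a suitable $B_0$. O'Leary [11] found the mechanism. Under nondegeneracy assumptions, $I-AB_k^{-1}$ has a Jordan block of order $\lceil k/2\rceil$ at zero, and its left principal vectors confine the residuals to shrinking subspaces.

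When $B_0$ is poor, the second explanation promises far more than the first. We ask whether that promise, perhaps with 2 replaced by a larger constant, extends to equations that are very nearly linear. The iterates do not change if $g$ and $B_0$ are multiplied by $A^{-1}$, so we take $A=I$ and assume that $g$ is continuously differentiable with

$$\|\nabla g(x)-I\|\le\varepsilon\ \text{ for all }x,\qquad \|B_0-I\|\le\sigma .\tag{1.2}$$

Throughout, $n\ge2$, $\sigma\ge1$, $\varepsilon\le1/100$, and $\|\cdot\|$ is the Euclidean or spectral norm. We call the step $s_k$ *halving* if $\|g_{k+1}\|\le\frac12\|g_k\|$.

The Frobenius argument allows at most $10n\sigma^2$ steps before a halving step. For $\sigma$ above an absolute constant, we construct problems in which none of the first

$$\lfloor c\,n\sigma^2\varepsilon^{2/(n-1)}\rfloor$$

steps is halving, whenever this number is at least $n$. Here $c>0$ is an absolute constant. Thus an exponentially small nonlinearity can remove the whole advantage of the second explanation. The perturbation enters at one end of O'Leary's Jordan block and is amplified along it until it can steer the iteration.

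For conjugate gradients, the delay caused by small perturbations was explained by Greenbaum [5]. We know of no earlier lower bound of this kind for Broyden's method. As in counterexamples for the BFGS method (see Mascarenhas [9]), we choose the iterates first and interpolate the function afterwards.

## 2. Two Upper Bounds

We begin with some relations. Set

$$E_k=B_k-I,\qquad u_k=s_k/\|s_k\|,\qquad \xi_k=g_{k+1}/\|s_k\|.$$

By (1.2), $g_{k+1}-g_k=\|s_k\|(u_k+d_k)$ with $\|d_k\|\le\varepsilon$. Hence $\xi_k=d_k-E_ku_k$ and

$$E_{k+1}=E_k+\xi_ku_k^T=E_k(I-u_ku_k^T)+d_ku_k^T.\tag{2.1}$$

In particular $E_{k+1}E_{k+1}^T\preceq E_kE_k^T+d_kd_k^T$, so

$$\|E_k\|\le2\sigma\quad\text{if }k\varepsilon^2\le1.\tag{2.2}$$

If $s_k$ is not halving, then $(1-\varepsilon)\|s_k\|\le\|g_{k+1}-g_k\|\le3\|g_{k+1}\|$, and so

$$\|\xi_k\|\ge0.33.\tag{2.3}$$

The first lemma is the argument of [2, 3], adapted to our setting.

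**LEMMA 2.1.** *If none of the first $K$ steps is halving, then $K\le10\|E_0\|_F^2\le10n\sigma^2$.*

*Proof.* By (2.3), $\|E_ku_k\|\ge0.32$ for $k<K$. Then (2.1) gives

$$\|E_{k+1}\|_F^2=\|E_k\|_F^2-\|E_ku_k\|^2+\|d_k\|^2\le\|E_k\|_F^2-0.1.\qquad\square$$

The second is a perturbed form of O'Leary's nested subspace theorem.

**LEMMA 2.2.** *Suppose that $s_0,\dots,s_{2n-1}$ are defined and nonzero, and that $\|s_{k-1}\|\le\rho\|s_k\|$ for $1\le k<2n$, where $\rho\ge1$. Let $\mu_j=4\sqrt{2n}\,(30\sigma\rho)^{j-1}\varepsilon$. If $\mu_n\le1/4$, then there are orthonormal vectors $z_1,\dots,z_n$ such that $Z_j=[z_1,\dots,z_j]$ satisfies*

$$\|Z_j^T[\xi_{2j-1},\dots,\xi_{2n-1}]\|\le\mu_j,\qquad j=1,\dots,n.$$

*In particular, $\|\xi_{2n-1}\|\le\mu_n$.*

*Proof.* Put $\varepsilon'=\sqrt{2n}\,\varepsilon=\mu_1/4$, and note that (2.2) applies for $k\le 2n$. Given $m$, let $\Xi$, $U$, and $D$ have the columns $\xi_k$, $u_k$, and $d_k$ for $m\le k<2n$. Let $R$ be the upper triangular part of $U^TU$, including its unit diagonal. The relations $E_{k+1}u_k=d_k$ say that $\Xi R=D-E_mU$, or

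$$\Xi=DR^{-1}-E_mUR^{-1}.\tag{2.4}$$

Since $U^TU=R+R^T-I$, we have

$$(UR^{-1})^T(UR^{-1})+(I-R^{-1})^T(I-R^{-1})=I.$$

Thus $\|UR^{-1}\|\le1$, $\|R^{-1}\|\le2$, and $\|DR^{-1}\|\le2\varepsilon'$.

Because $\|E_1u_0\|\le\varepsilon$, there is a unit vector $z_1$ with $\|E_1^Tz_1\|\le\varepsilon$. Equation (2.4) with $m=1$ gives $\|z_1^T\Xi\|\le2\varepsilon'+\varepsilon\le\mu_1$.

Suppose that $Z_j$ has been found, with $j<n$. From $u_k=\xi_k-(\|s_{k-1}\|/\|s_k\|)\xi_{k-1}-d_k$ we get

$$\|Z_j^T[u_{2j},\dots,u_{2n-1}]\|\le\nu\equiv3\rho\mu_j\le1/4.$$

Let $m=2j+1$ and $P=I-Z_jZ_j^T$. Then $\|Pu_{2j}\|\ge3/4$ and $\|E_mPu_{2j}\|\le\varepsilon+2\sigma\nu\le3\sigma\nu$. So $PE_mP$, as an operator on the range of $P$, has a singular value at most $4\sigma\nu$. Choose a unit vector $z_{j+1}$ in that range with $\|PE_m^Tz_{j+1}\|\le4\sigma\nu$. Writing $E_m=E_mP+E_mZ_jZ_j^T$ in (2.4), we obtain

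$$\|z_{j+1}^T\Xi\|\le2\varepsilon'+4\sigma\nu+4\sigma\nu\le9\sigma\nu.$$

Hence $\|Z_{j+1}^T\Xi\|\le\mu_j+9\sigma\nu\le\mu_{j+1}$. $\square$

**THEOREM 2.3.** *Assume (1.2), and suppose that the first $2n$ steps are defined and none is halving. Then $\varepsilon>(1000\sigma\rho)^{-(n-1)}$ for every $\rho$ as in Lemma 2.2. In all cases, $\varepsilon>(100\sigma)^{-2(n-1)}$.*

*Proof.* If the first inequality fails, then $\mu_n\le4\sqrt{2n}\,(0.03)^{n-1}\le1/4$, and Lemma 2.2 contradicts (2.3). If the second fails, then (2.2) and (2.3) give $\|s_{k-1}\|\le\|B_ks_k\|/0.33\le10\sigma\|s_k\|$, so the first fails with $\rho=10\sigma$. $\square$

## 3. The Behavior of the Iterates Near a Jordan Block

Let $J$ be the $n\times n$ Jordan block, with $Je_1=0$ and $Je_{i+1}=e_i$. On the linear problem $g(x)=x$, the state $x=e_1$, $E=\lambda J$ is one step from termination. We show that a tiny change in the last equation replaces that one step by a long divergent run.

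Constants $C,C_1,\dots$ are absolute, and $C$ may change from line to line. We assume that $\lambda$ exceeds a sufficiently large absolute constant. The $i$th component of a vector $v_k$ is written $v_{k,i}$.

Consider a run on $g(x)=x$, numbered in this section so that its earlier iterates have negative indices. We make two assumptions:

1. The matrices $B_j$, $j<0$, are nonsingular, and $s_{-1}=te_1$ with $0<|t|\le1$.
2. The run reaches $x_0=e_1+\eta e_n$ and $E_0=\lambda J+\eta\lambda e_ne_2^T$, where $0\le\eta\le\lambda^{-n}$.

Nonsingularity of later matrices will be automatic. Any sequences satisfying the equations in (1.1), with nonzero steps, also satisfy

$$B_k=B_{k+1}\bigl(I+s_{k+1}s_k^T/s_k^Ts_k\bigr),\tag{3.1}$$

so $B_{k+1}$ is nonsingular if $B_k$ is.

We prescribe the sizes of the new iterates and steps in advance. For $k\ge0$ let

$$\delta=\frac{20}{\lambda},\qquad a_k=(-1)^k\frac43+\delta,\qquad X_0=1,\qquad X_{k+1}=\frac{a_k}{a_k-1}X_k,\qquad \ell_k=\frac{X_{k+1}}{a_k}.$$

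The ratios $X_{k+1}/X_k$ alternate between a number close to $4$ and a number close to $4/7$. Therefore

$$X_k\ge(3/2)^k,\qquad X_k\ge0.56\max_{j\le k}X_j,\qquad \prod_{l=j}^{k-1}|1-1/a_l|\le C\,2^{-(k-j)/2}.\tag{3.2}$$

Let $\Pi=[I_{n-1}\ \ 0]$ be the matrix that deletes the last component. Starting from $u_{-1}=p_0=e_1$ and $M_0=\lambda\Pi J$, we will choose unit vectors $u_k$ and set

$$p_{k+1}=(1-1/a_k)p_k+u_k/a_k,\qquad M_{k+1}=M_k+a_k\Pi p_{k+1}u_k^T,\qquad x_k=X_kp_k+\eta e_n.\tag{3.3}$$

Then $s_k=x_{k+1}-x_k=\ell_ku_k$, so $u_k$ is now the direction of the step up to sign. If $\Pi g_k=\Pi x_k$ for all $k$, the update in (1.1) gives $\Pi E_k=M_k$. The first $n-1$ rows of $B_ks_k=-g_k$ become

$$(M_k+\Pi)u_k=(1-a_k)\Pi p_k,\qquad\text{or equivalently}\qquad M_{k+1}u_k=0.\tag{3.4}$$

Each update shrinks $M_k$, and the danger is that one of its singular values will be used up early. The small bias $\delta$ prevents this by forcing the loss to be spread over all directions. The argument resembles the positive commutator estimates of Kato [6].

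**LEMMA 3.1.** *Unit vectors $u_k$ satisfying (3.4) can be chosen for all $k\ge0$, with*

$$\|u_k-u_{k-1}\|\le C/\lambda,\qquad\|u_k-p_k\|\le C/\lambda.$$

*Proof.* Suppose that $u_0,\dots,u_{k-1}$ have been chosen. By (3.2) and (3.3), $\|p_k\|\le C$. For $j<k$, (3.4) gives $M_ju_j=-a_j\Pi p_{j+1}$ and $M_{j+1}=M_j(I-u_ju_j^T)$. Hence $\|M_k\|\le\lambda$. Fix a unit vector $f\in\mathcal R^{n-1}$ and put $Y_j=f^T\Pi p_j$. Since $M_0M_0^T=\lambda^2I$,

$$\|M_k^Tf\|^2=\lambda^2-\sum_{j=0}^{k-1}a_j^2Y_{j+1}^2.\tag{3.5}$$

Let $h_j=a_j(a_j-1)/2$, which is close to $2/9$ for even $j$ and to $14/9$ for odd $j$. Substituting $u_j=a_jp_{j+1}-(a_j-1)p_j$ in the update for $M_j$, we find

$$2\lambda\ge f^T(M_k-M_0)\Pi^Tf=\sum_{j=0}^{k-1}\bigl(a_j^2Y_{j+1}^2-2h_jY_jY_{j+1}\bigr).\tag{3.6}$$

Put $\kappa_j=h_j$ for even $j$ and $\kappa_j=h_j+3\delta$ for odd $j$. The $j$th term of the sum is at least $(a_j^2-h_j^2/\kappa_j)Y_{j+1}^2-\kappa_jY_j^2$. From the identity

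$$a_j^2-h_j-h_{j+1}=\tfrac12(a_j+a_{j+1})(a_j-a_{j+1}+1)=\delta\bigl(1+(-1)^j\tfrac83\bigr)$$

it follows that

$$a_j^2-\frac{h_j^2}{\kappa_j}-\kappa_{j+1}=\begin{cases}2\delta/3,& j\text{ even},\\ 4\delta/3-9\delta^2/\kappa_j,& j\text{ odd}.\end{cases}$$

Both values are at least $\delta/2$. The terms $\kappa_jY_j^2$ now telescope in (3.6), and $\kappa_0Y_0^2\le1$, so

$$\sum_{j=1}^kY_j^2\le\frac{2(2\lambda+1)}{\delta}\le\frac{\lambda^2}{4}.$$

As $a_j^2\le2$, (3.5) shows that all $n-1$ singular values of $M_k$ are at least $\lambda/2$.

The null space of $M_k$ is therefore spanned by $u_{k-1}$, and $M_k+\Pi$ maps $u_{k-1}^\perp$ bijectively onto $\mathcal R^{n-1}$, with inverse of norm at most $1/(\lambda/2-1)$. For each $\chi\in[0,1]$, the first equation in (3.4) thus has a unique solution $\chi u_{k-1}+w(\chi)$ with $w(\chi)\perp u_{k-1}$. The function $w$ is continuous, and $\|w(\chi)\|\le C/\lambda$. This solution has norm less than 1 at $\chi=0$ and at least 1 at $\chi=1$. Some $\chi$ gives a unit vector $u_k$, and $\|u_k-u_{k-1}\|\le C/\lambda$.

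Finally, $q_k=u_k-p_k$ satisfies

$$q_0=u_0-u_{-1},\qquad q_{k+1}=(1-1/a_k)q_k+(u_{k+1}-u_k),\tag{3.7}$$

so $\|q_k\|\le C/\lambda$ by (3.2). $\square$

Next we show that the components of the iterates decay rapidly along the block. The alternation of signs in $a_k$ makes the relevant time scale $\lambda^2$ rather than $\lambda$.

**LEMMA 3.2.** *There is a constant $C_1\ge1$ such that, for $\lambda^{-2}\le\omega\le1$, $2\le i\le n$, and $k\ge0$,*

$$|u_{k,i}|+|p_{k,i}|\le e^{\omega k}\Bigl(\frac{C_1}{\lambda\sqrt\omega}\Bigr)^{i-1}.$$

*Proof.* For a sequence of scalars or vectors, write $[\phi_k]=\sup_{k\ge0}e^{-\omega k}\|\phi_k\|$. For $1\le i\le n$ let

$$V_i=[u_{k,i}]+\omega^{-1/2}[u_{k,i}-u_{k-1,i}].$$

We use $1/\lambda\le\sqrt\omega$ repeatedly. Lemma 3.1 gives $V_1\le C$. By (3.7) and (3.2), $[q_{k,i}]\le C\sqrt\omega\,V_i$. Since $p_k=u_k-q_k$ and $p_{k+1}-p_k=q_k/a_k$,

$$[p_{k,i}]+[p_{k+1,i}]\le CV_i,\qquad[p_{k+1,i}-p_{k,i}]\le C\sqrt\omega\,V_i.\tag{3.8}$$

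Fix $i<n$. Row $i$ of $M_{k+1}$ is $\lambda e_{i+1}^T+m_k^T$, where

$$m_k=\sum_{j=0}^ka_jp_{j+1,i}u_j,\qquad m_{-1}=0.$$

Thus $\lambda u_{k,i+1}=-m_k^Tu_k$ for $k\ge-1$. Two consecutive terms of $m_k$ add up to

$$2\delta p_{j+1,i}u_j+a_{j+1}(p_{j+2,i}-p_{j+1,i})u_{j+1}+a_{j+1}p_{j+1,i}(u_{j+1}-u_j).$$

By (3.8) and Lemma 3.1, this has norm at most $Ce^{\omega j}\sqrt\omega\,V_i$. Sum in pairs, with at most one term left over, and use $\sum_{j\le k}e^{\omega j}\le Ce^{\omega k}/\omega$. The result is

$$\lambda[u_{k,i+1}]\le[m_k]\le C\omega^{-1/2}V_i.$$

Moreover,

$$\lambda(u_{k,i+1}-u_{k-1,i+1})=-a_kp_{k+1,i}-m_{k-1}^T(u_k-u_{k-1}),$$

so that

$$\lambda[u_{k,i+1}-u_{k-1,i+1}]\le CV_i+C\lambda^{-1}\omega^{-1/2}V_i\le CV_i.$$

These two bounds give $V_{i+1}\le CV_i/(\lambda\sqrt\omega)$. Induction on $i$ and (3.8) complete the proof. $\square$

Now fix an integer $N$ with $n\le N\le n\lambda^2$ and take $\omega=n/N$. Since $e^n\le e^{2(n-1)}$,

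$$|u_{k,n}|+|p_{k,n}|\le\tau\equiv\Bigl(\frac{e^2C_1}{\lambda}\sqrt{\frac Nn}\Bigr)^{n-1},\qquad0\le k\le N.\tag{3.9}$$

Also $\eta\lambda\le\tau$. It remains to satisfy the last row of $B_ks_k=-g_k$.

**LEMMA 3.3.** *There are numbers $\zeta_0,\dots,\zeta_N$, with $|\zeta_0|\le C^n\tau|t|$ and $|\zeta_k|\le C^n\tau X_k$, for which the following holds. If the method is supplied with the values $g_k=x_k+\zeta_ke_n$, $0\le k\le N$, then $B_0,\dots,B_N$ are nonsingular and its steps are $s_k=\ell_ku_k$.*

*Proof.* Let $b_k^T$ be the last row of $E_k$ in the perturbed run. By (3.1) and (3.4), it is enough to arrange that

$$s_{k,n}+b_k^Ts_k=-g_{k,n}.\tag{3.10}$$

The perturbed update gives $b_0=\eta\lambda e_2+(\zeta_0/t)e_1$. So for $k=0$, (3.10) reads

$$(\zeta_0/t)(t+s_{0,1})=-(\eta+s_{0,n}+\eta\lambda s_{0,2}).$$

Here $s_{0,1}$ is close to 3 and $|t|\le1$. This determines $\zeta_0$, with $|\zeta_0/t|\le C\tau$ and $\|b_0\|\le C\tau$.

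For $k\ge1$ write $g_{k,n}=\gamma_k\ell_{k-1}$, so that $b_k=b_{k-1}+\gamma_ku_{k-1}$. Put

$$c_k=u_{k-1}^Tu_k,\qquad r_k=\ell_k/\ell_{k-1}=a_{k-1}/(a_k-1).$$

The number $1+c_kr_k$ is close to $-3$ for even $k$ and to $3/7$ for odd $k$. Hence (3.10) has a unique solution $\gamma_k$, and

$$\gamma_k=-\frac{r_k(u_{k,n}+b_{k-1}^Tu_k)}{1+c_kr_k},\qquad b_k^Tu_k=\frac{b_{k-1}^Tu_k-c_kr_ku_{k,n}}{1+c_kr_k}.\tag{3.11}$$

To bound these, set

$$\alpha_k=b_k^Tu_k,\qquad\beta_k=\|b_k-\alpha_ku_k\|,\qquad\Phi_k=\tau+\lambda^{-1}\max_{0\le j\le k}\beta_j.$$

By Lemma 3.1, $|b_{k-1}^Tu_k|\le|\alpha_{k-1}|+C\beta_{k-1}/\lambda$. Then (3.9) and (3.11) give

$$|\alpha_k|\le\frac{|\alpha_{k-1}|}{|1+c_kr_k|}+C\Phi_{k-1}.$$

The product of two consecutive factors $1/|1+c_kr_k|$ is close to $7/9$, and $\Phi_k$ is nondecreasing. It follows that $|\alpha_{k-1}|$, $|\alpha_k|$, and $|\gamma_k|$ are all at most $C\Phi_{k-1}$. Since $\beta_k$ is the distance from $b_k$ to the line spanned by $u_k$,

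$$\beta_k\le\beta_{k-1}+|\alpha_{k-1}+\gamma_k|\,\|u_k-u_{k-1}\|\le\beta_{k-1}+C\Phi_{k-1}/\lambda.$$

Thus $\Phi_k\le(1+C/\lambda^2)\Phi_{k-1}$. As $\Phi_0\le C\tau$ and $N\le n\lambda^2$, we obtain $|\gamma_k|\le C^n\tau$ for $k\le N$. Finally,

$$\zeta_k=\gamma_k\ell_{k-1}-X_kp_{k,n}-\eta,$$

and $|\ell_{k-1}|\le X_k$, which gives the stated bound. $\square$

Let $\mathcal B_0$ be the open ball of radius $R_0=|t|/10$ about $x_0$. For $k\ge1$, let $\mathcal B_k$ be the open ball of radius $R_k=\|x_k\|/10$ about $x_k$.

**LEMMA 3.4.** *There is an absolute constant $c_0\in(0,1]$ with the following property. Suppose that Assumptions 1 and 2 hold, that $n\le N\le c_0n\lambda^2\varepsilon^{2/(n-1)}$, and that no earlier iterate lies in $\mathcal B_0\cup\dots\cup\mathcal B_N$. Then there is a $C^\infty$ map*

$$g(x)=x+\varphi(x)e_n,\qquad\varphi(0)=0,\qquad\|\nabla\varphi(x)\|\le\varepsilon\ \text{ for all }x,\tag{3.12}$$

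*on which the method produces the same earlier iterates, followed by $x_0,\dots,x_N$. All matrices through $B_N$ are nonsingular, and $0.98X_k\le\|g_k\|\le1.02X_k$ for $0\le k\le N$.*

*Proof.* We have $X_{2j}=X_2^j$ and $X_{2j+1}=X_1X_2^j$, with $X_1$ close to 4 and $X_2$ close to $16/7$. Among the numbers $X_1X_2^m$ with $m$ an integer, the two on either side of 1 are close to $7/4$ and $49/64$. Also $\|x_k\|=X_k(1+O(1/\lambda))$ by Lemma 3.1. So any two of the norms $\|x_k\|$ differ by a factor of at least $5/4$. The balls are therefore disjoint, and none contains the origin.

Fix a smooth function $\psi$ on $[0,\infty)$ that equals 1 near 0 and vanishes on $[1,\infty)$. Let

$$\varphi(x)=\sum_{k=0}^N\zeta_k\,\psi(\|x-x_k\|/R_k).$$

By Lemma 3.3 and (3.9), for some $C_2\ge1$,

$$\|\nabla\varphi\|\le C^n\tau\le\bigl(C_2N/(n\lambda^2)\bigr)^{(n-1)/2}.$$

This is at most $\varepsilon$ if $c_0=1/C_2$. The function $\varphi$ vanishes at the earlier iterates and equals $\zeta_k$ at $x_k$, so Lemma 3.3 describes the run. The bounds on $\|g_k\|$ follow from $\|g_k-x_k\|\le\varepsilon\|x_k\|$. $\square$

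## 4. Well-Conditioned Starting Matrices

The matrix $I+\lambda J$ is nearly singular, and nobody would start from it. We now show that the method can arrive there by itself.

Linear runs are easily built in reverse. Given a state $(x,E)$ and a nonzero vector $s$ with $Es=0$, define the *backward step*

$$x^-=x-s,\qquad E^-=E-xs^T/s^Ts.\tag{4.1}$$

Then $(I+E^-)s=-x^-$, so the equations in (1.1) for $g(x)=x$ lead from $(x^-,E^-)$ to $(x,E)$. By (3.1), only the earliest matrix in a chain of backward steps needs to be checked for nonsingularity.

Let $c=10^{-6}c_0$, and let $\sigma_0$ be a sufficiently large absolute constant. Both theorems below assume that

$$n\ge2,\qquad\sigma\ge\sigma_0,\qquad0<\varepsilon\le1/100,\qquad N=\lfloor c\,n\sigma^2\varepsilon^{2/(n-1)}\rfloor\ge n.\tag{4.2}$$

Iterates are again numbered from the start of the run. The symbols $X_k$, $p_k$, and $\mathcal B_k$ keep their meanings from §3.

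**THEOREM 4.1.** *Under (4.2), there are a $C^\infty$ map $g$ of the form (3.12), a point $x_0$, and a matrix $B_0$ with $\|B_0-I\|\le\sigma$ and condition number at most 2, such that $B_0,\dots,B_N$ are nonsingular and*

$$\|g_k\|>\tfrac12\max_{j<k}\|g_j\|,\qquad\|s_{k-1}\|\le2\|s_k\|,\qquad k=1,\dots,N.$$

*In particular, none of the first $N$ steps is halving.*

*Proof.* Let $\lambda=\sigma/2$ and $\eta=\lambda^{-n}$, and put $x_2=e_1+\eta e_n$ and $E_2=\lambda J+\eta\lambda e_ne_2^T$. A backward step with $s_1=e_1$ gives

$$x_1=\eta e_n,\qquad E_1=E_2-x_2e_1^T.$$

Since $E_2e_2=\lambda x_2$, the vector $v=e_1+e_2/\lambda$ satisfies $E_1v=0$. A backward step with $s_0=-\eta v/(\lambda\|v\|^2)$ gives

$$\|x_0\|\le\eta(1+1/\lambda),\qquad E_0=E_1+\lambda e_nv^T.$$

Thus $\|E_0-\lambda(J+e_ne_1^T)\|\le3$, and $J+e_ne_1^T$ is a permutation matrix. It follows that $\|E_0\|\le\sigma$ and that the singular values of $B_0$ lie in $[\lambda-4,\lambda+4]$.

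The state $(x_2,E_2)$ satisfies Assumptions 1 and 2 with $t=1$, and $x_0$ and $x_1$ are too small to lie in any $\mathcal B_k$. Apply Lemma 3.4. The bound on the residuals is clear for $k=1,2$, and follows from (3.2) afterwards. As for the steps, $\|s_0\|<\|s_1\|=1<\|s_2\|$, and the later ratios $\|s_{k-1}\|/\|s_k\|$ are close to $7/4$ or $1/4$. $\square$

In this example the first update makes the matrix nearly singular, and the residual jumps at the second step. No such jump is needed for the long divergent run. In the next example the residual decreases for $2n-1$ steps while the Jordan block forms.

**THEOREM 4.2.** *Under (4.2), there are a $C^\infty$ map $g$ of the form (3.12), a point $x_0$, and a matrix $B_0$ with $\|B_0-\sigma I\|\le\sigma/20$, with the following properties.*

1. *On the linear problem $x=0$, the residual norms decrease strictly, and the method terminates in exactly $2n$ steps.*
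2. *On $g(x)=0$, the method produces the same $x_0,\dots,x_{2n-1}$ and remains well defined for $N$ further steps, with*

$$\|g_{2n-1+k}\|\ge0.9\,(3/2)^k\|g_{2n-1}\|>0,\qquad k=0,\dots,N.$$

*Proof.* Let $\theta=10^{-3}$, $\lambda=\theta\sigma$, $\eta=0$, and $L_m=\theta^{1-m}$. For $v\in W_m=\mathrm{span}\{e_1,\dots,e_m\}$, and for a matrix $D$ that vanishes outside its leading $m\times m$ block, define

$$|v|_m=\sum_i2^{m-i}|v_i|,\qquad|D|_m=\sum_{i,j}2^{2m-i-j}|D_{ij}|.$$

Then $\|v\|\le|v|_m$, $|v|_{m+1}=2|v|_m$, and $|vw^T|_m=|v|_m|w|_m$.

We claim that, for $1\le m\le n$, some $2m-1$ backward steps from $(e_1,\lambda J)$ lead to a state with $x^{(m)}\in W_m$ and

$$|x^{(m)}/L_m-e_m|_m\le9\theta,\qquad E^{(m)}=\lambda J+\sigma\sum_{l=1}^m(e_le_l^T+D_l),\qquad|D_l|_l\le15\theta,\tag{4.3}$$

where $D_l$ vanishes outside its leading $l\times l$ block. For $m=1$, the step $s=-e_1/\sigma$ gives $x^{(1)}=(1+1/\sigma)e_1$ and $D_1=0$.

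Assume (4.3) for some $m<n$. The subspace $W_m$ is invariant under $E^{(m)}$; let $G$ be the restriction. The operator norm induced by $|\cdot|_m$ is $\max_j\sum_i2^{j-i}|G_{ij}|$. Column $j$ of $D_l$ vanishes for $l<j$, and has weighted sum at most $15\theta\,4^{j-l}$ for $l\ge j$. So $G/\sigma-I$ has induced norm at most $2\theta+20\theta$, and $G^{-1}$ has induced norm at most $2/\sigma$.

Write $e=e_{m+1}$, $L=L_{m+1}$, and $|\cdot|=|\cdot|_{m+1}$, and set

$$v=e-\lambda G^{-1}e_m,\qquad w=x^{(m)}/L,\qquad\hat v=v-\frac{G^{-1}w}{1+v^TG^{-1}w/\|v\|^2}.$$

Then $|v-e|\le4\theta$, $|w|\le4\theta$, $|\hat v-e|\le5\theta$, and $E^{(m)}v=0$. The backward step $s=-Lv$ leads to

$$x'=L(v+w),\qquad E'=E^{(m)}+wv^T/\|v\|^2.$$

Substitution shows that $E'\hat v=0$. The backward step $s=-L\hat v/(\sigma\|\hat v\|^2)$ then leads to

$$x^{(m+1)}=x'+\frac{L\hat v}{\sigma\|\hat v\|^2},\qquad E^{(m+1)}=E'+\sigma(v+w)\hat v^T.$$

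Hence $|x^{(m+1)}/L-e|\le8\theta+2/\sigma\le9\theta$. The new matrix

$$D_{m+1}=(v+w)\hat v^T-ee^T+\frac{wv^T}{\sigma\|v\|^2}$$

satisfies $|D_{m+1}|\le13\theta+40\theta^2+8\theta/\sigma\le15\theta$. This proves the claim. We also have $\|x^{(m)}\|<L\le\|x'\|<\|x^{(m+1)}\|$, the last inequality because $\hat v^Tx'>0$.

Start from $x_0=x^{(n)}$ and $B_0=I+E^{(n)}$. The absolute row and column sums of $\sum_lD_l$ are at most $30\theta$, so

$$\|B_0-\sigma I\|\le1+\lambda+30\theta\sigma<\sigma/20.$$

The linear run reaches $(e_1,\lambda J)$ after $2n-1$ steps of decreasing residual, and its next step is $-e_1$. This proves the first assertion.

Assumptions 1 and 2 hold with $t=-1/\sigma$. The second assertion will follow from Lemma 3.4 and (3.2) once we know that the earlier iterates avoid the balls. The point $x^{(1)}$ is at distance $|t|$ from the center of $\mathcal B_0$, and is too small to lie in any other ball. Every other earlier iterate $x$ satisfies $\|x/L_m-e_m\|\le9\theta$ for some $m\ge2$. If $x\in\mathcal B_k$, then $X_k$ and the norm of the center are both at most $2L_m$. By (3.2), $k\le20(m-1)$, and Lemma 3.2 with $\omega=1$ gives

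$$|p_{k,m}|\le(e^{20}C_1/\lambda)^{m-1}\le1/10.$$

The $m$th component of $x$ is then at most $0.4L_m$, a contradiction. $\square$

Multiplying the equations by $\sigma B_0^{-1}$ gives an equivalent example with starting matrix $\sigma I$ and a linear part $A$ satisfying $\|A-I\|\le1/19$.

To collect the bounds, let $T(n,\sigma,\varepsilon)$ be the largest $K$ such that, for some problem satisfying (1.2) and some $x_0$, the first $K$ steps are defined and none is halving.

**COROLLARY 4.3.** *There are absolute constants $c',C,\sigma_1>0$ such that the following hold for $n\ge2$, $\sigma\ge\sigma_1$, and $\varepsilon\le1/100$.*

1. *If $\varepsilon\le(100\sigma)^{-2(n-1)}$, then $T<2n$.*
2. *If $m$ is a positive integer and $\varepsilon\ge(C\sqrt m/\sigma)^{n-1}$, then $T\ge mn$.*
3. *If $\varepsilon\ge100^{-(n-1)}$, then $c'n\sigma^2\le T\le10n\sigma^2$.*

*Proof.* The first statement is Theorem 2.3. The second is Theorem 4.1, with $C=c^{-1/2}$. In the third, $\varepsilon^{2/(n-1)}\ge10^{-4}$, so Theorem 4.1 applies for large $\sigma$ and gives the lower bound. Lemma 2.1 gives the upper bound. $\square$

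## 5. Concluding Notes

For large $\sigma$, Corollary 4.3 says that a halving step is guaranteed within $2n$ steps only when the Jacobian is constant to $\Theta(n\log\sigma)$ digits. Among runs in which no step is less than half as long as its predecessor, Theorems 2.3 and 4.1 locate the threshold more precisely, at $\varepsilon=(\Theta(1)/\sigma)^{n-1}$. For unrestricted runs, a factor of two in the exponent remains open. So does the order of $T$ between the ranges in statements 1 and 3.

The examples can also be read as runs on a linear system in which one component of each residual is evaluated with an error of at most $\varepsilon$ times the residual norm. These errors are chosen adversarially, and we make no claim about typical rounding errors.

The lower bounds require a large $\sigma$, and we have not tried to make $\sigma_0$ or $1/c$ small. They do not conflict with the local theory in [3, 4, 7], where $B_0$ is close to the Jacobian.

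Although $B_0$ is well conditioned, the later matrices are not: $\|(I+\lambda J)^{-1}\|\ge\lambda^{n-1}$. Theorem 4.2 shows that the method can produce this matrix on a well-conditioned linear problem while its residual steadily decreases. We have treated only the unmodified iteration (1.1). Whether the same lower bound holds for the "bad" update, or with the safeguard against singularity of Moré and Trangenstein [10], is not settled here.
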